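# Monotone Submodular Maximization via a Structurally Similar Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we have to maximize a monotone submodular function $f$ subject to a matroid constraint, and we are handed a feasible set $S$ that overlaps an unknown optimal solution $OPT$. We are not told which elements of $S$ are the right ones. Does $S$ help us pass the $1-1/e$ barrier, and by how much? We answer this question exactly. For all values of the two structural quantities $f(S\cap OPT)$ and $f(S\cup OPT)$, we give a polynomial time algorithm and a matching hardness result in the value oracle model.

In particular, if $f(S\cap OPT)=a\cdot f(OPT)$, then the optimal ratio is at least $1-1/e+a^2/(2e)$. For $a=1/2$ it is about $0.695$. In contrast, a promise on the value $f(S)$ alone gives nothing beyond the better of $S$ and $1-1/e$. The optimal curve changes its form at $a\approx0.566$. Above this point our algorithm relies on the double greedy inequality of nonmonotone maximization, although $f$ is monotone.

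## 1 Introduction

A solution can be close to optimal in its value or in its structure. Feldman, Naor and Schwartz [8] asked whether the second kind of closeness can be turned into the first, and showed that it can for unconstrained nonmonotone submodular maximization. They measured the *structural similarity* of a set $S$ by $V(S)=f(S\cap OPT)+f(S\cup OPT)$. They remarked that for monotone functions the first term alone is a sensible measure, but did not pursue that case.

For monotone $f$ it may seem that there is nothing to convert, since $f(S)\geq f(S\cap OPT)$ holds automatically. We ask whether similarity is worth *more* than the value it implies.

In the Monotone Submodular Maximization problem (MSM) we are given a nonnegative monotone submodular function $f:2^{\mathcal E}\to\mathbb R^+$ and a matroid on $\mathcal E$, both through oracles. The objective is to find an independent set maximizing $f$. The best possible approximation ratio is $1-1/e$ [5, 15]. We also give the algorithm an independent set $S$, called the *hint*.

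The value of a hint is of no use beyond the obvious one. If we only know that $f(S)=\nu\cdot f(OPT)$, then $\max\{\nu,1-1/e\}$ cannot be improved (Appendix B). Structure behaves differently. Define $a$ and $b$ by

$$f(S\cap OPT)=a\cdot f(OPT),\qquad f(S\cup OPT)=(1+b)\cdot f(OPT).$$

Then $a,b\geq0$, and submodularity gives $a+b\leq f(S)/f(OPT)\leq1$. We prove that, up to an arbitrarily small additive error, the optimal approximation ratio is

$$\rho(a,b)=\max_{T\in[0,1]}\Big\{a\,\big(1-\psi(T)\big)+(1-a)\big(1-e^{-T}\big)+b\,(1-T)\Big\},\tag{1}$$

where

$$\psi(T)=\sup_{r\in[2,\infty)}\big(T(1-1/r)\big)^r .$$

The algorithm works for every matroid and does not need to know $a$ or $b$. The hardness result holds already for a cardinality constraint. Here are some rounded values for $b=0$.

| $a$ | $0$ | $0.25$ | $0.5$ | $1-1/e$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\max\{a,1-1/e\}$ | 0.632 | 0.632 | 0.632 | 0.632 | 0.750 | 0.900 |
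| $\rho(a,0)$ | 0.632 | 0.646 | 0.695 | 0.741 | 0.803 | 0.909 |

### 1.1 The Structural Gradient Ascent Algorithm

The obvious way to use a hint is to start the continuous greedy algorithm [5] at $(1-T)1_S$ and run it for time $T$. The standard analysis gives the ratio $1-e^{-T}+(1-T)(b+ae^{-T})$. This matches (1) when $a=0$. However, when $b=0$ it never exceeds $\max\{a,1-1/e\}$, because it uses $a$ only as a lower bound on $f(S)$.

Our algorithm also outputs a point of the form $(1-T)1_S+Tx$, with $x$ in the matroid polytope, but it chooses $x$ differently. When the measured continuous greedy algorithm [9] follows a direction $x$ for time $t$, it raises coordinate $u$ to $1-e^{-tx_u}$. Outside $S$ our point has coordinates $Tx_u$, which pay for $T$ units of time. Inside $S$ its coordinates are $1-T+Tx_u$. For $T$ close to $1$, these pay for about $1+\sqrt{2(1-T)}$ units, whatever $x_u$ is.

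Thus, a small sacrifice of time outside the hint buys a much larger amount of time inside it. The extra time is spent competing against $S\cap OPT$. This is why every positive $a$ helps.

Two more ideas are needed. First, when $T<2/e$, the continuous greedy bound no longer makes full use of the large coordinates inside $S$. We replace its initial part with a double greedy bound [4], which compares the solution with $\varnothing$, $S\cap OPT$ and $S$ simultaneously. Second, feasibility requires one vector $x$ to serve all these phases, so $x$ cannot be chosen greedily phase by phase. We show that the total error is linear in $1_{OPT}-x$, and remove it by online gradient ascent.

### 1.2 What Structural Similarity Is Worth

Formula (1) shows that the two halves of $V(S)$ play different roles. The intersection helps immediately: $\rho(a,0)=1-1/e+a^2/(2e)+O(a^3)$. The union, on its own, helps only when $b>1/e$. If we are promised only that $V(S)\geq(1+c)f(OPT)$, then the optimal ratio is $1-1/e$ for $c\leq1/e$, and $1+c\ln c$ for larger $c$ (Corollary 3).

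The result also applies to weak predictions. If a random feasible set contains each element of $OPT$ with probability at least $a$, then it yields the ratio $\rho(a,0)$, no matter how its errors are correlated (Corollary 2).

In our hard instances $f(S)$ is essentially $(a+b)f(OPT)$, the least value that submodularity allows. We do not determine the optimal ratio when a larger value of $f(S)$ is promised together with $a$ and $b$.

### 1.3 Related Work

The closest work is [8], from which we take the question and the similarity measures. The same authors introduced the measured continuous greedy algorithm in [9]. They observed there that it can run beyond time $1$, and so beat $1-1/e$, when the entire constraint polytope is dense. We obtain a similar effect from a single feasible set in an arbitrary matroid.

The double greedy algorithm is due to Buchbinder et al. [4]. Its weighted guarantee was given by Mualem and Feldman [14]; see [3] for the history. Lemma 3 below is a weighted variant of the three-line inequality of Ene and Nguyen [7, Lemma 3.1], and we follow their proof. They credit Quinn and Aggarwal with an independent derivation. Steering an algorithm by an auxiliary objective goes back, for MSM, to Filmus and Ward [10]. Combining a linear error term with online gradient ascent [18] is the approach of Pedramfar and Aggarwal [16].

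Our hardness proof uses the hiding technique of Mirrokni, Schapira and Vondrák [13], which Vondrák [17] generalized. For integer $r$, the function in Section 4 is a version of theirs. We need other values of $r$ as well, so we give a direct proof.

Predicted solutions have been used to pass approximation barriers for Max Cut [6] and for problems with linear objectives [2]. For monotone submodular functions, predictions have been used to speed up dynamic algorithms [1]. We know of no earlier guarantee that beats $\max\{a,1-1/e\}$ from a promise on $f(S\cap OPT)$.

**Organization.** Section 2 collects notation and technical facts. Section 3 presents the algorithm, and Section 4 proves that it is optimal.

## 2 Preliminaries

Let $n=|\mathcal E|$, and let $P$ be the matroid polytope, that is, the convex hull of the vectors $1_X$ of independent sets $X$. We delete elements that belong to no independent set. Then $M=\max_u f(\{u\})$ is at most $f(OPT)$, and we may assume $M>0$.

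For $y\in[0,1]^{\mathcal E}$, let $R(y)$ contain each element $u$ independently with probability $y_u$. The multilinear extension of $f$ is $F(y)=\mathbb E[f(R(y))]$, and $\partial_uF$ is its partial derivative. We write $y\cup X$ for the vector obtained from $y$ by raising the coordinates of $X$ to $1$. The following standard facts are obtained by taking expectations in the corresponding inequalities for sets.

**Observation 1.** *For every $y\in[0,1]^{\mathcal E}$:*

1. *$0\leq\partial_uF(y)\leq M$, and $\partial_uF(y)$ is nonincreasing in $y$.*
2. *$F(y\cup X)-F(y)\leq\sum_{u\in X}(1-y_u)\partial_uF(y)$ for every set $X$.*
3. *Fix any order of $\mathcal E$, and let $c_u\geq0$ be the marginal value of $u$ with respect to its predecessors. Then $F(y)\geq f(\varnothing)+\langle c,y\rangle$.*

We use two known algorithms. Finite precision contributes only lower order errors, and we ignore it.

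**Theorem 1 ([5] and [11]).** *Given $z\in P$, one can find in polynomial time a random independent set of expected value at least $F(z)$. The Euclidean projection of a given vector onto $P$ can also be computed in polynomial time.*

With each $T\in(0,1]$ we associate parameters $q$, $L$ and $p=1-q$.

- If $T\leq2/e$, let $q\in(0,1]$ solve $T=2qe^{-q}$, and let $L=2q$.
- If $T\geq2/e$, let $q=1$, and let $L\in[1,2]$ solve $T=Le^{1-L}$.

The two definitions agree at $T=2/e$, and in both cases $T\leq L$. The next lemma is proved in Appendix A.

**Lemma 1.** *For every $T\in(0,1]$:*

1. *$T(1-\xi)e^{L\xi}\leq q(1+p-2p\xi)$ for all $\xi\in[0,1]$.*
2. *$\psi(T)=q^2e^{-L}$. The supremum defining $\psi(T)$ is attained at $r(T)=2$ if $T\leq2/e$, and at $r(T)=L/(L-1)$ if $2/e\leq T<1$.*
3. *$e^{-T}-\psi(T)\geq1-T$.*

By part 3, the coefficients of $a$ and $b$ in (1) lie in $[0,1]$. Hence $\rho$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument.

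## 3 The Structural Gradient Ascent Algorithm

Fix $T\in(0,1]$ and its parameters $p,q,L$. For $x\in P$, let

$$z(x)=(1-T)1_S+Tx\in P .$$

We first define the direction $g(x)$ in which the algorithm moves $x$. Consider the following path $y(t)$, $t\in[0,L]$. It is a measured continuous greedy trajectory traced backwards from its end.

$$y_u(t)=\begin{cases}1-T(1-x_u)e^{tx_u}&u\in S,\\ 1-e^{-\max\{T-t,\,0\}\,x_u}&u\notin S.\end{cases}$$

Let $\mathcal E_t=\mathcal E$ for $t<T$, and $\mathcal E_t=S$ for $t\geq T$. Define $d_u(t)=(1-y_u(t))\,\partial_uF(y(t))$ for $u\in\mathcal E_t$, and $d_u(t)=0$ otherwise.

The point $y(L)$ is supported on $S$. We split it into two vectors supported on $S$ by setting, for $u\in S$,

$$w_u=p^2+2pq\,x_u,\qquad v_u=1-\frac{1-y_u(L)}{1-w_u}.$$

Since $1-w_u=q(1+p-2px_u)\in(0,1]$, Lemma 1(1) shows that $v$ and all the points $y(t)$ lie in $[0,1]^{\mathcal E}$.

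Let $h(X)=F(v\cup X)$ for $X\subseteq S$. This function is monotone and submodular, and its multilinear extension $H$ satisfies $H(w)=F(y(L))$. For $u\in S$ let

$$\alpha_u=\int_0^1\partial_uH(\lambda w)\,d\lambda,\qquad\beta_u=\int_0^1\partial_uH\big(\lambda w+(1-\lambda)1_S\big)\,d\lambda,$$

and $\gamma_u=(1-w_u)\alpha_u+w_u\beta_u$. For $u\notin S$ let $\gamma_u=0$. Finally,

$$g(x)=\int_0^Le^{-t}d(t)\,dt+2pq\,e^{-L}\gamma .$$

Each $\partial_uH$ equals $(1-v_u)\partial_uF$ at an explicit point. Thus $g_u(x)$ is an integral of values of $\partial_uF$ against explicit nonnegative weights of total mass at most $1$. By sampling a point and then a set, we get an unbiased estimate of $g_u(x)$ that lies in $[0,M]$ and costs two oracle queries.

> **Structural Gradient Ascent** $(f,P,S,T,\varepsilon)$**:**
> 1. Let $K=\lceil n^2/\varepsilon^2\rceil$ and $\eta=1/(M\sqrt K)$. Initialize $x^1=0$.
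> 2. For $j=1,\dots,K$ do:
> 3. &emsp; Sample an unbiased estimate $\hat g^j\in[0,M]^{\mathcal E}$ of $g(x^j)$.
> 4. &emsp; Let $x^{j+1}$ be the projection of $x^j+\eta\hat g^j$ onto $P$.
> 5. Pick $j\in\{1,\dots,K\}$ uniformly at random.
> 6. Round $z(x^j)$ using Theorem 1, and return the result.

For a set $O$, define

$$\Gamma(O)=(1-\psi(T))\,f(S\cap O)+(1-e^{-T})\,[f(O)-f(S\cap O)]+(1-T)\,[f(S\cup O)-f(O)].$$

**Theorem 2.** *Structural Gradient Ascent returns an independent set whose expected value is at least $\Gamma(O)-\varepsilon f(OPT)$ for every independent set $O$.*

Fix an independent set $O$, and let $A=S\cap O$. The next three lemmata hold for every $x\in P$. The first accounts for the value gained along the path.

**Lemma 2.**

$$F(y(0))\geq e^{-L}F(y(L))+\int_0^Le^{-t}\Big[F\big(y(t)\cup(O\cap\mathcal E_t)\big)-\langle d(t),1_O-x\rangle\Big]dt .$$

*Proof.* For $t\neq T$, the derivative of $y_u(t)$ is $-x_u(1-y_u(t))$ if $u\in\mathcal E_t$, and $0$ otherwise. By the chain rule and Observation 1(2),

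$$\begin{aligned}-\frac{d}{dt}F(y(t))&=\langle d(t),1_O\rangle-\langle d(t),1_O-x\rangle\\&\geq F\big(y(t)\cup(O\cap\mathcal E_t)\big)-F(y(t))-\langle d(t),1_O-x\rangle .\end{aligned}$$

Hence $-\frac{d}{dt}\big[e^{-t}F(y(t))\big]$ is at least the integrand in the lemma. Integrate over $[0,L]$. ∎

The second lemma bounds the value at the far end of the path. This is the double greedy step. It is trivial when $p=0$, so it matters only for $T<2/e$.

**Lemma 3.** $F(y(L))\geq q^2F(v)+2pq\,F(v\cup A)+p^2f(S)-2pq\,\langle\gamma,1_O-x\rangle$.

*Proof.* Integrating the gradient of $H$ along the segments from $0$ and from $1_S$ to $w$ gives

$$H(w)-h(\varnothing)=\sum_{u\in S}w_u\alpha_u,\qquad H(w)-h(S)=-\sum_{u\in S}(1-w_u)\beta_u .$$

The point $\lambda w+(1-\lambda)1_A$ lies between $\lambda w$ and $\lambda w+(1-\lambda)1_S$. The partial derivatives of $H$ are nonincreasing, so integrating along the segment from $1_A$ to $w$ gives

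$$\begin{aligned}H(w)-h(A)&\geq\sum_{u\in S\setminus A}w_u\beta_u-\sum_{u\in A}(1-w_u)\alpha_u\\&=\sum_{u\in S}(w_u\beta_u-x_u\gamma_u)-\langle\gamma,1_O-x\rangle .\end{aligned}$$

Add these three relations with weights $q^2$, $p^2$ and $2pq$, respectively. The weights sum to $1$. Since $2pq\,x_u=w_u-p^2$, element $u$ contributes to the three sums a total of

$$q^2w_u\alpha_u-p^2(1-w_u)\beta_u+2pq\,w_u\beta_u-(w_u-p^2)\gamma_u=(w_u-p)^2(\alpha_u-\beta_u).$$

This is nonnegative because $\alpha_u\geq\beta_u$. It remains to substitute $H(w)=F(y(L))$, $h(\varnothing)=F(v)$, $h(A)=F(v\cup A)$ and $h(S)=f(S)$. ∎

Together, these lemmata compare $z(x)$ with a random vector. We now determine how much of each element that vector contains.

**Lemma 4.** $F(z(x))\geq\Gamma(O)-\langle g(x),1_O-x\rangle$.

*Proof.* The vectors $z(x)$ and $y(0)$ agree on $S$, and outside $S$ we have $Tx_u\geq1-e^{-Tx_u}$. Hence $F(z(x))\geq F(y(0))$.

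Define a random vector $Y$ as follows. Draw $t$ from the exponential distribution with mean $1$. If $t\leq L$, let $Y=y(t)\cup(O\cap\mathcal E_t)$. Otherwise, let $Y$ be $v$, $v\cup A$ or $1_S$ with probabilities $q^2$, $2pq$ and $p^2$. Lemmata 2 and 3 give

$$F(z(x))\geq\mathbb E[F(Y)]-\langle g(x),1_O-x\rangle .$$

For $u\in A$ we have $\mathbb E[Y_u]\geq1-q^2e^{-L}=1-\psi(T)$. For $u\in O\setminus S$ we have $\mathbb E[Y_u]\geq\Pr[t<T]=1-e^{-T}$. For $u\in S\setminus O$,

$$\begin{aligned}1-\mathbb E[Y_u]&=\int_0^LT(1-x_u)e^{-t(1-x_u)}dt+e^{-L}(1-p^2)(1-v_u)\\&=T\big(1-e^{-L(1-x_u)}\big)+Te^{-L(1-x_u)}\cdot\frac{(1+p)(1-x_u)}{1+p-2px_u}\leq T,\end{aligned}$$

where the last fraction is at most $1$ because $2p\leq1+p$.

Now apply Observation 1(3) with an order that lists $A$ first, then $O\setminus S$, and then $S\setminus O$. The sums of $c_u$ over these three sets are $f(A)-f(\varnothing)$, $f(O)-f(A)$ and $f(S\cup O)-f(O)$. Since $c\geq0$ and $f(\varnothing)\geq0$,

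$$\mathbb E[F(Y)]\geq f(\varnothing)+\langle c,\mathbb E[Y]\rangle\geq\Gamma(O).\qquad∎$$

The error term is small on average, by the usual analysis of online gradient ascent [18].

**Lemma 5.** $\mathbb E\big[\frac1K\sum_{j=1}^K\langle g(x^j),1_O-x^j\rangle\big]\leq\varepsilon M$.

*Proof.* Projection onto $P$ does not increase the distance to $1_O\in P$. Therefore

$$\|x^{j+1}-1_O\|^2\leq\|x^j-1_O\|^2-2\eta\langle\hat g^j,1_O-x^j\rangle+\eta^2nM^2 .$$

Summing over $j$ and using $\|x^1-1_O\|^2\leq n$, we get

$$\sum_{j=1}^K\langle\hat g^j,1_O-x^j\rangle\leq\frac n{2\eta}+\frac{\eta KnM^2}2=nM\sqrt K\leq\varepsilon MK .$$

Take expectations, and recall that $\mathbb E[\hat g^j\mid x^j]=g(x^j)$. ∎

*Proof (of Theorem 2).* By Lemmata 4 and 5, the point $z(x^j)$ rounded by the algorithm satisfies $\mathbb E[F(z(x^j))]\geq\Gamma(O)-\varepsilon M$. It belongs to $P$, so Theorem 1 applies. ∎

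**Corollary 1.** *For every $\varepsilon>0$ there is a polynomial time algorithm that, without knowing $a$ and $b$, returns an independent set of expected value at least $(\rho(a,b)-\varepsilon)f(OPT)$.*

*Proof.* Run Structural Gradient Ascent with accuracy $\varepsilon/2$ for every $T\in(0,1]$ that is a multiple of $\varepsilon/2$. Return the best of these outputs and $S$. The set $S$ covers the case $T=0$, since $f(S)\geq(a+b)f(OPT)$.

Round the maximizer in (1) down to a multiple of $\varepsilon/2$. This does not decrease $1-\psi(T)$ or $1-T$, and it decreases $1-e^{-T}$ by at most $\varepsilon/2$. Now use Theorem 2 with $O=OPT$. ∎

**Corollary 2.** *We have $\rho(a,b)\geq1-1/e+a^2/(2e)$. Moreover, if the hint is a random independent set that contains each element of $OPT$ with probability at least $a$, then the above algorithm has expected ratio at least $\rho(a,0)-\varepsilon$.*

*Proof.* Take $T=(1+a)e^{-a}$, so that $L=1+a$ and $\psi(T)=e^{-1-a}$. We have $1-T\leq\ln(1+a^2/2)$. Indeed, both sides vanish at $a=0$, and their derivatives satisfy $ae^{-a}\leq a/(1+a^2/2)$. Hence

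$$\begin{aligned}e\,(1-\rho(a,b))&\leq(1-a)e^{1-T}+ae^{-a}\\&\leq(1-a)(1+a^2/2)+a(1-a+a^2/2)=1-a^2/2 .\end{aligned}$$

For the second claim, Observation 1(3) with the elements of $OPT$ listed first gives $\mathbb E[f(S\cap OPT)]\geq a\cdot f(OPT)$. The claim follows because $\rho$ is convex and nondecreasing. ∎

## 4 A Matching Hardness Result

**Theorem 3.** *Let $a,b\geq0$ with $a+b<1$, and let $\varepsilon>0$. Consider instances with a cardinality constraint and a feasible hint $S$ satisfying $f(S\cap OPT)\geq a\cdot f(OPT)$ and $f(S\cup OPT)\geq(1+b)f(OPT)$. Every randomized algorithm with expected ratio at least $\rho(a,b)+\varepsilon$ on these instances makes $2^{\Omega(n)}$ queries.*

The excluded case $a+b=1$ is trivial, because the hint is then optimal.

The proof uses a function that hides one set inside another. Let $\varnothing\neq C\subseteq B$, with $r=|B|/|C|\geq2$, and let $\delta\in(0,1/3]$. For $X\subseteq B$, let $\sigma=|X\cap C|/|C|$ and $\tau=|X\setminus C|/|B\setminus C|$. Write

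$$s=\frac{\sigma+(r-1)\tau}r=\frac{|X|}{|B|},\qquad\bar\sigma=1-\sigma+\Big(1-\frac1r\Big)\delta,\qquad\bar\tau=1-\tau-\frac\delta r .$$

On $[0,1]^2$ define

$$G(\sigma,\tau)=\begin{cases}1-(1-s)^r&\text{if }\sigma-\tau\leq\delta,\\1-\bar\sigma\,\bar\tau^{\,r-1}&\text{if }\sigma-\tau\geq\delta.\end{cases}$$

Note that $G(1,0)=1-(1-1/r)\,\delta\,(1-\delta/r)^{r-1}$ lies in $[1-\delta,1]$ and depends only on $r$ and $\delta$. Let $\varphi_C(X)=G(\sigma,\tau)/G(1,0)$.

**Lemma 6.** *The function $\varphi_C$ has the following properties.*

1. *It is monotone and submodular, $\varphi_C(\varnothing)=0$, and $\varphi_C(C)=1$.*
2. *$\varphi_C(X)\leq1+\theta\,(|X|-|C|)/|C|$ for every $X\subseteq B$ and $\theta\in[2\delta,1-\delta]$.*
3. *Fix $X$, and let $C$ be a uniformly random subset of $B$ of the given size. With probability at least $1-e^{-\delta^2|C|/2}$, we have $\varphi_C(X)=\big(1-(1-|X|/|B|)^r\big)/G(1,0)$.*

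*Proof.* We have $\bar\tau-\bar\sigma=\sigma-\tau-\delta$ and $\bar\sigma+(r-1)\bar\tau=r(1-s)$. Thus $\bar\tau\geq\bar\sigma>0$ in the second region, and $\bar\sigma=\bar\tau=1-s$ on the common boundary. The gradients of $G$ in the two regions are

$$\big((1-s)^{r-1},\ (r-1)(1-s)^{r-1}\big)\qquad\text{and}\qquad\big(\bar\tau^{\,r-1},\ (r-1)\,\bar\sigma\,\bar\tau^{\,r-2}\big).$$

Both the values and the gradients agree on the boundary, so $G$ is continuously differentiable. Since $r\geq2$, both partial derivatives are nonnegative and nonincreasing in $\sigma$ and $\tau$. This proves part 1.

For part 2, let $t=|X|/|C|$. The gradients satisfy $(r-1)\,\partial_\sigma G\geq\partial_\tau G$. Hence increasing $\sigma$ and decreasing $\tau$, with $s$ fixed, does not decrease $G$. Also, $\partial_\sigma G(1,0)\geq1-\delta$ and $\partial_\tau G(1,0)\leq(r-1)\delta$. By concavity in each variable,

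$$\begin{aligned}G(\sigma,\tau)&\leq G(t,0)\leq G(1,0)-(1-\delta)(1-t)&&\text{if }t\leq1,\\G(\sigma,\tau)&\leq G\big(1,\tfrac{t-1}{r-1}\big)\leq G(1,0)+\delta(t-1)&&\text{if }t\geq1.\end{aligned}$$

Dividing by $G(1,0)\in[1/2,1]$ gives part 2.

Finally, $\sigma-\tau>\delta$ implies $\sigma-s=(1-1/r)(\sigma-\tau)>\delta/2$. Since $\mathbb E[\sigma]=s$, part 3 follows from Hoeffding's bound $\Pr[\sigma-s\geq\zeta]\leq e^{-2\zeta^2|C|}$ for sampling without replacement [12]. ∎

The hard instance consists of two such functions and a linear one. The next lemma provides the equation that determines their sizes.

**Lemma 7.** *If $a>0$, $b\geq0$ and $a+b<1$, then there is a $T\in(0,1)$ such that, with $r=r(T)$,*

$$(1-a)e^{-T}=a\cdot\frac{r\,\psi(T)}T+b.\tag{2}$$

*This $T$ attains the maximum in (1).*

*Proof.* By Lemma 1(2), the quantity $r\psi(T)/T$ equals $T/2$ for $T\leq2/e$, and $1/(e(L-1))$ for $T\geq2/e$. It increases continuously from $0$ to $\infty$ on $(0,1)$. Since $1-a>b$, equation (2) has a solution $T$.

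Keep $r=r(T)$ fixed, and replace $\psi(T')$ in the expression maximized in (1) by $(T'(1-1/r))^r$. The result is a concave function of $T'$ that upper bounds the original expression and agrees with it at $T$. By (2), its derivative vanishes at $T$. ∎

**Remark.** For $b=0$, the solution of (2) is at most $2/e$ exactly when $a\geq1/(1+e^{2/e-1})\approx0.566$. As $a\to0$, equation (2) gives $L=1+a+O(a^2)$, and hence $T=1-a^2/2+O(a^3)$. Substituting into (1) yields $\rho(a,0)=1-1/e+a^2/(2e)+O(a^3)$.

*Proof (of Theorem 3).* Since $\rho$ is continuous, we may increase $a$ slightly and assume $a>0$. Take $T$ and $r$ from Lemma 7, and let

$$s^*=1-T(1-1/r),\qquad\theta_1=(1-s^*)^{r-1},\qquad\theta_2=e^{-T}.$$

Then $\theta_1,\theta_2\in(0,1)$ and $(1-s^*)^r=\psi(T)$. Equation (2) becomes

$$(1-a)\theta_2=a(r-1)\theta_1+b.\tag{3}$$

*The instance.* Fix a small $\delta$ with $2\delta<\theta_1,\theta_2<1-\delta$, and a large integer $\ell$. Let $N$ tend to infinity. The ground set is the disjoint union of $B_1$, $B_2$ and $J$. We choose uniformly random subsets $C_1\subseteq B_1$ and $C_2\subseteq B_2$. The sizes of these sets and the cardinality bound $k$ are

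$$|C_1|=\lceil a\theta_1N\rceil,\qquad|B_1|=\lceil r|C_1|\rceil,\qquad|J|=\lceil bN\rceil,$$

$$k=|B_1|+|J|,\qquad|C_2|=k-|C_1|,\qquad|B_2|=\ell\,|C_2|.$$

Thus $n=\Theta(N)$, and $|C_2|/N\to(1-a)\theta_2$ by (3). The hint is $S=B_1\cup J$, and the objective is

$$f(X)=a\,\varphi_{C_1}(X\cap B_1)+(1-a)\,\varphi_{C_2}(X\cap B_2)+|X\cap J|/N .$$

*The promise.* Let $O=C_1\cup C_2$. Then $|S|=|O|=k$, $f(O)=1$, $f(S\cap O)=a$ and $f(S\cup O)\geq1+b$. To see that $O$ is optimal, apply Lemma 6(2) to the two blocks with $\theta=|C_1|/(aN)$ and $\theta=|C_2|/((1-a)N)$. These values tend to $\theta_1$ and $\theta_2$, so they are admissible for large $N$. We get $f(X)\leq1+(|X|-k)/N$, which is at most $1$ for feasible $X$.

*What the algorithm sees.* Let $f^0$ be obtained from $f$ by replacing each $\varphi_{C_i}$ with the expression in Lemma 6(3). The function $f^0$ does not depend on the choice of $C_1$ and $C_2$.

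Consider an algorithm making at most $Q$ queries. Fix its random bits and run it on $f^0$. By Lemma 6(3), with probability $1-(Q+1)e^{-\Omega(N)}$ the functions $f$ and $f^0$ agree on all its queries and on its output. In that event it behaves identically on $f$. Its expected value on the random instance is therefore at most

$$\max_{|X|\leq k}f^0(X)+(Q+1)e^{-\Omega(N)}.\tag{4}$$

*The maximum of $f^0$.* For feasible $X$, let $s=|X\cap B_1|/|B_1|$, $t=|X\cap B_2|/|C_2|$ and $m=|X\cap J|/N$. The number $t$ is bounded by a constant depending only on $a$ and $b$. Hence, if $\delta$ is small enough and $\ell$ and $N$ are large enough, then $f^0(X)\leq\Phi(s,t,m)+\varepsilon/4$, where

$$\Phi(s,t,m)=a\big(1-(1-s)^r\big)+(1-a)\big(1-e^{-t}\big)+m .$$

The function $\Phi$ is concave. At the point $(s^*,T,b(1-T))$ its value is $\rho(a,b)$, and its gradient is $\pi=(ar\theta_1,\ (1-a)\theta_2,\ 1)$. By (3),

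$$\big\langle\pi,(s^*,T,b(1-T))\big\rangle=ar\theta_1+b=k/N+o(1).$$

On the other hand, $\langle\pi,(s,t,m)\rangle=|X|/N+o(1)\leq k/N+o(1)$. Concavity now gives $\Phi(s,t,m)\leq\rho(a,b)+o(1)$.

For large $N$, the first term of (4) is thus at most $\rho(a,b)+\varepsilon/2$. A ratio of $\rho(a,b)+\varepsilon$ therefore requires $Q=e^{\Omega(N)}$. ∎

We can now read off the optimal ratio in terms of the measure $V$ of [8].

**Corollary 3.** *Let $c\in[0,1]$. Under the promise $V(S)\geq(1+c)f(OPT)$, the optimal ratio for MSM is $1-1/e$ if $c\leq1/e$, and $1+c\ln c$ otherwise.*

*Proof.* The promise says that $a+b\geq c$. By Lemma 1(3), $\rho(a,b)\geq\rho(0,a+b)\geq\rho(0,c)$. Corollary 1 and Theorem 3 then show that the optimal ratio is $\rho(0,c)=\max_T\{1-e^{-T}+c(1-T)\}$. The maximum is attained at $T=1$ if $c\leq1/e$, and at $T=\ln(1/c)$ otherwise. ∎

## References

1. Arpit Agarwal and Eric Balkanski. Learning-augmented dynamic submodular maximization. arXiv:2311.13006.
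2. Antonios Antoniadis, Marek Eliáš, Adam Polak, and Moritz Venzin. Approximation algorithms for combinatorial optimization with predictions. arXiv:2411.16600.
3. Niv Buchbinder and Moran Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In *STOC*, 2024.
4. Niv Buchbinder, Moran Feldman, Joseph Naor, and Roy Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5):1384–1402, 2015.
5. Gruia Calinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.
6. Vincent Cohen-Addad, Tommaso d'Orsi, Anupam Gupta, Euiwoong Lee, and Debmalya Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263.
7. Alina Ene and Huy L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924.
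8. Moran Feldman, Joseph Naor, and Roy Schwartz. Nonmonotone submodular maximization via a structural continuous greedy algorithm. In *ICALP*, 2011.
9. Moran Feldman, Joseph Naor, and Roy Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.
10. Yuval Filmus and Justin Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542, 2014.
11. H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2):227–236, 1991.
12. Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
13. Vahab Mirrokni, Michael Schapira, and Jan Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.
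14. Loay Mualem and Moran Feldman. Using partial monotonicity in submodular maximization. In *NeurIPS*, 2022.
15. George L. Nemhauser and Laurence A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.
16. Mohammad Pedramfar and Vaneet Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.
17. Jan Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.
18. Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proof of Lemma 1

Write $\kappa=1-2\xi\in[-1,1]$, so that the right hand side of part 1 is $q(1+p\kappa)$.

*Part 1.* If $T\geq2/e$, the right hand side is $1$. The left hand side is $\zeta e^{1-\zeta}$ with $\zeta=L(1-\xi)$, and this is at most $1$. If $T\leq2/e$, the left hand side is $q(1+\kappa)e^{-q\kappa}$, and the claim follows from

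$$(1+p\kappa)e^{q\kappa}\geq(1+p\kappa)(1+q\kappa)=1+\kappa+pq\kappa^2\geq1+\kappa .$$

*Part 2.* Let $r\geq2$ and $\xi=1/r$. Then $\kappa\geq0$, so $1+p\kappa\leq e^{p\kappa}\leq q^{-\kappa}$. By part 1,

$$T(1-\xi)\leq q^{1-\kappa}e^{-L\xi}=\big(q^2e^{-L}\big)^{\xi}.$$

Hence $\psi(T)\leq q^2e^{-L}$. For the reverse inequality there are three cases.

- If $T\leq2/e$, the choice $r=2$ gives $T^2/4=q^2e^{-L}$.
- If $2/e\leq T<1$, the choice $r=L/(L-1)\geq2$ gives $(T/L)^r=e^{-L}$.
- If $T=1$, then $L=1$ and $(1-1/r)^r\to e^{-1}$ as $r\to\infty$.

*Part 3.* For $r\geq2$ we have $T^r(1-1/r)^r\leq T^2/e$. Therefore

$$e^{-T}-1+T=T^2\int_0^1(1-\lambda)e^{-\lambda T}d\lambda\geq T^2\int_0^1(1-\lambda)e^{-\lambda}d\lambda=\frac{T^2}e\geq\psi(T).\qquad∎$$

## B The Value of a Hint Does Not Help

**Observation 2.** *Let $\nu\in[0,1]$ and $\varepsilon>0$. Under a cardinality constraint, given a feasible hint with $f(S)=\nu\cdot f(OPT)$, achieving the ratio $\max\{\nu,1-1/e\}+\varepsilon$ requires $2^{\Omega(n)}$ queries.*

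*Proof.* We may assume $\nu<1$. Let $S$ and $B$ be disjoint, with $|S|=k$ and $|B|=\ell k$. Let $C$ be a uniformly random subset of $B$ of size $k$, and define

$$f(X)=1-\Big(1-\frac{\nu\,|X\cap S|}k\Big)\Big(1-\min\{1,\varphi_C(X\cap B)\}\Big).$$

The truncation $\min\{1,\varphi_C\}$ is monotone and submodular. Hence all marginal values of $f$ are nonnegative and nonincreasing. Moreover, $f\leq1$, $f(C)=1$ and $f(S)=\nu$.

As in the proof of Theorem 3, unless the algorithm makes $2^{\Omega(n)}$ queries, we may replace $\varphi_C$ by the expression in Lemma 6(3), at a cost of $o(1)$ in the expected value. Take $\delta$ small and $\ell$ large. A set $X$ with $|X|\leq k$ and $|X\cap S|=sk$ then has value at most

$$1-(1-\nu s)e^{s-1}+\varepsilon/2 .$$

The function $(1-\nu s)e^{s-1}$ is log-concave, so its minimum on $[0,1]$ is attained at an endpoint. The bound is therefore at most $\max\{\nu,1-1/e\}+\varepsilon/2$. ∎
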